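# High confidence implies robustness for independent data, with a converse for the Hellinger loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust oracle inequalities of T- and ρ-estimation rest on complexity assumptions about the model. We replace these assumptions by a condition that is necessary and sufficient, up to constant factors. We start from any estimator that obeys an exponential deviation bound, in any pseudo-distance, when the model is exactly true. From twice as many independent observations, we build an estimator that withstands both Hellinger misspecification and adversarial outliers, up to a small fixed fraction of the sample size.

For density estimation in Hellinger distance we also prove a converse. On every model, three tasks are equivalent: estimating with confidence $1-e^{-k}$ at the model, estimating with confidence $1/2$ after $k$ adversarial deletions, and estimating under $k$ outliers and a squared Hellinger misspecification $k/n$. The equivalence holds up to universal factors in the sample size and the squared error, and an additive term of order $k/n$. We give applications to convex supports, hazard rates and Markov transition intensities. The procedures take exponential time.

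*Key words and phrases.* ρ-estimator, robustness, oracle inequality, deviation inequality, subsampling, censored data.

## 1. Introduction

### 1.1. Statistical settings

Let $X_1,\dots,X_n$ be independent random variables in a standard Borel space $\mathcal X$, with arbitrary laws $P_1,\dots,P_n$. The statistician sees a *$k$-corruption* of this sample, that is, a vector $x\in\mathcal X^n$ that differs from it in at most $k$ coordinates. The corruption may be chosen by an adversary who knows the sample and the estimator.

The working hypothesis, which may be false, is that the data are i.i.d. from a law described by a model $S$. Our main theorem is abstract. We apply it to the three settings studied by Sart [Sar17].

**Framework 1** (Density). *The common law has a density $f\in S$ with respect to a σ-finite measure $\mu$.*

**Framework 2** (Hazard rate). *A record is a pair $(T\wedge C,1_{T\le C})$, where $T,C\ge0$ are independent and $T$ has hazard rate $f\in S$. The law of $C$ is unspecified.*

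**Framework 3** (Transition intensity). *A record is the path of a finite-state Markov process that meets the conditions of Framework 3 in [Sar17]. Its intensity from state $1$ to the absorbing state $0$ is $f\in S$.*

### 1.2. On robust estimation in framework 1

Let $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, and identify densities with laws. The theories of T- and ρ-estimation [Bir06, BBS17, BB16, BB18, Sar17] aim at inequalities of the form
$$\mathbb P_s\Big[h^2(s,\hat s)>C\inf_{f\in S}\{h^2(s,f)+r(f)+\xi\}\Big]\le e^{-n\xi}\quad\text{for all densities }s\text{ and all }\xi>0. \tag{1}$$
The remainder $r(f)$ may vary with $f$, which accounts for the superminimaxity of [BB16].

These theories obtain $r$ from a metric dimension, a Vapnik–Chervonenkis dimension or a related quantity. The recent minimum distance estimators of [CL26] also rely on a Vapnik–Chervonenkis condition. Minimax rates under contamination have been derived from entropy in [CGR16], and from local entropy in [LN25] for star-shaped classes of bounded densities.

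We ask for which pairs $(S,r)$ an inequality such as (1) is possible at all. Taking $s\in S$ gives a necessary condition: some estimator $\tilde s$ must satisfy
$$\mathbb P_f\big[h^2(f,\tilde s)>C(r(f)+\xi)\big]\le e^{-n\xi}\quad\text{for all }f\in S\text{ and all }\xi>0. \tag{2}$$
An estimator that satisfies (2) need not be robust. The maximum likelihood estimator for the uniform laws on $[0,\theta]$ satisfies it with $r=0$, and a single outlier ruins it. Moreover, some models can be estimated consistently and uniformly, but not robustly [BBKL23].

### 1.3. A transfer theorem and its converse

We show that (2) is nevertheless sufficient. Whatever $S$ and $r$, an estimator that satisfies (2) with $\lfloor n/2\rfloor$ observations can be turned into one that satisfies (1) with $n$ observations, a larger constant, and remainder $r+1/n$ (Theorem 2). The new estimator also tolerates non-identical distributions, and $k$ outliers cost only a term of order $k/n$. No logarithm is lost, and neither $r$ nor $k$ has to be known.

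This follows from Theorem 1, which holds for any parameter and any pseudo-distance, provided the total contamination is below a small fixed fraction of $n$. The construction uses neither robust tests nor empirical processes.

For the Hellinger loss, we then identify the source of exponential deviations. On every model, confidence $1-e^{-k}$ costs the same as resisting $k$ adversarial deletions with confidence $1/2$. Both cost the same as full robustness at level $k$ (Theorem 3). Here "the same" allows universal factors in the sample size and the squared error, and an additive term of order $k/n$. Theorem 4 gives the corresponding criterion for perturbations that do not depend on the sample. Proposition 5 shows that the two criteria differ.

These results are equivalences between estimation problems. They do not give an entropy formula for the rates, and we claim no converse for other losses.

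### 1.4. On hazard rate and transition intensity estimation

In frameworks 2 and 3, the bounds of [Sar17] involve a random loss that is unbounded. They therefore give no protection against an aberrant individual. On the model of constant hazard rates, for instance, the number of deaths divided by the total time at risk is a ρ-estimator by [Sar17, Theorem 1]. One very long record drives it to zero.

We feed the estimators of [Sar17] to our procedure. The resulting estimators tolerate corrupted individuals, as well as small departures from independent censoring or from the Markov property. The price is a trimmed loss and a logarithmic factor on the contamination term (Corollary 3).

### 1.5. On earlier reductions

The classical way to make an arbitrary estimator robust is to compute it on about $k$ disjoint blocks and take a metric median [Min15, HS16]. This divides the sample size by $k$. A squared error $D/n$ becomes $Dk/n$, whereas Theorem 2 gives $(D+k)/n$.

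The closest work we know is [BBKL23], which concerns total variation. It handles additive contamination by running a learner on subsets and selecting among the outputs, and it singles out the removal of mass as the obstacle to robustness. A similar list-and-select scheme appears in [HKLM22]. Section 4 follows this scheme. Its new ingredient is a list whose logarithmic size is of order $k$, which preserves fast rates. The proof adapts Marton's sequential coupling [Mar86].

Links between confidence and robustness are known for mean estimation [DKP20] and for differentially private algorithms [GH22]. Our criterion borrows the averaging over subsamples from [Bre96]. It borrows the search for a large well-behaved subset from [Rou84, SCV18].

### 1.6. Organization of the paper

Section 2 defines the procedure, and Section 3 gives its risk bounds. Section 4 contains the converse results. All proofs are in Section 5.

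## 2. The estimation method

### 2.1. Statistical setting and notations

Let $\mathcal S$ be a set and $S\subset\mathcal S$ a non-empty model. Fix an integer $m$ with $1\le m\le n/2$. The procedure has three inputs:

- a preliminary estimator $\tilde s:\mathcal X^m\to\mathcal S$;
- for each $y\in\mathcal X^m$, a pseudo-distance $d_y$ on $\mathcal S$, written $d$ when it does not depend on $y$;
- a non-decreasing function $\varphi:[0,\infty)\to[0,\infty)$.

We set $\ell_f(y)=\varphi\big(d_y(f,\tilde s(y))\big)$ and assume that $\ell_f$ is measurable for each $f\in S$. For a probability $Q$ on $\mathcal X$, let
$$\Lambda(Q,f)=\log\int e^{2\ell_f}\,dQ^{\otimes m},\qquad H^2(Q)=\sum_{i=1}^nh^2(P_i,Q).$$
The first quantity describes how well $\tilde s$ estimates $f$ from an exact sample of $Q$. The second measures how far the actual laws are from $Q$.

For $I\subset\{1,\dots,n\}$, let $I^c$ be its complement and $\mathcal J(I)$ the set of ordered $m$-tuples of distinct elements of $I$. We write $x_J=(x_j)_{j\in J}$, and $\operatorname{Av}_{J\in\mathcal J(I)}$ for the uniform average over $\mathcal J(I)$. The letter $C$ denotes universal constants, whose value may vary.

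### 2.2. Heuristics

A law close to $Q$ in Hellinger distance may have a huge likelihood ratio with respect to $Q$. However, this ratio exceeds 4 at only about $H^2(Q)$ observations. Once these are removed, a change of measure costs a factor $e^{CH^2(Q)}$, which an exponential moment can absorb.

Hence there is a large set $I$ on whose subsamples $\tilde s$ is exponentially concentrated around the target. We do not know this set, so we look for any set and any centre with this property. Two large sets share a proportion of their subsamples that is exponentially small only in the number of discarded points. Exponential concentration then forces their centres to be close.

### 2.3. The procedure

Given the data $x\in\mathcal X^n$, define
$$\gamma(f,I)=|I^c|+\log\operatorname*{Av}_{J\in\mathcal J(I)}e^{\ell_f(x_J)},\qquad \gamma(f)=\min_{|I^c|\le n/10}\gamma(f,I).$$
Our estimator is any $\hat s=\hat s(x)\in S$ such that
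$$\gamma(\hat s)\le\inf_{f\in S}\gamma(f)+1. \tag{3}$$

**Remark.** If $S$ is countable, we take the first element that satisfies (3). If $d$ does not depend on $y$, $S$ is separable and $\varphi$ is continuous, then $\gamma$ is continuous and we do the same in a countable dense subset. In both cases $\hat s$ is measurable and invariant under permutations of the data. All our applications fall under one of these cases.

## 3. Risk bounds

### 3.1. Main theorem

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent. Let $Q$ be a probability on $\mathcal X$, $f\in S$ and $u>0$. There is an event of probability at least $1-2e^{-u}$ on which the following holds for every $k\ge0$ such that*
$$k+14H^2(Q)+u\le n/10 \tag{4}$$
*and every $k$-corruption $x$ of the sample. Set*
$$B=\Lambda(Q,f)+74H^2(Q)+4k+6u+1.$$
*Then there is a set $I$ of uncorrupted indices such that $|I^c|\le\min\{B,n/5\}$ and*
$$\operatorname*{Av}_{J\in\mathcal J(I)}\varphi\Big(\tfrac12d_{X_J}\big(f,\hat s(x)\big)\Big)\le B. \tag{5}$$
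*In particular, if $d$ does not depend on $y$, then $\varphi\big(\frac12d(f,\hat s(x))\big)\le B$.*

The estimator does not depend on $Q$, $f$, $k$ or $u$. The function $\varphi$ is chosen to match the deviations of $\tilde s$. A guarantee at one confidence level is already enough.

**Corollary 1.** *Suppose that $d$ does not depend on $y$. Let $k\ge1$, $n\ge\max\{2m,170k\}$ and $0\le\delta<\delta'$. Choose $\varphi$ continuous, equal to $0$ on $[0,\delta]$ and to $100k$ on $[\delta',\infty)$. If $f\in S$ and $Q$ satisfy*
$$Q^{\otimes m}\big[d(f,\tilde s)>\delta\big]\le e^{-200k}\quad\text{and}\quad H^2(Q)\le k,$$
*then, with probability at least $1-e^{-k}$, we have $d(f,\hat s(x))<2\delta'$ for all $k$-corruptions $x$.*

The condition $H^2(Q)\le k$ allows each $P_i$ to be at total variation distance of order $\sqrt{k/n}$ from $Q$. This kind of misspecification is therefore not covered by the $k$ outliers.

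### 3.2. An oracle inequality for every model of densities

In framework 1, $\mathcal S$ is the set of all probability densities with respect to $\mu$, and $d=h$.

**Theorem 2.** *Let $n\ge2$, $m=\lfloor n/2\rfloor$ and $a\ge1$. Let $S$ be any set of densities and $r:S\to[0,\infty)$ any function. Suppose that $\tilde s$, computed from $m$ i.i.d. observations, satisfies*
$$\mathbb P_f\big[h^2(f,\tilde s)>a(r(f)+\xi)\big]\le e^{-m\xi}\quad\text{for all }f\in S,\ \xi>0. \tag{6}$$
*Define $\hat s$ by (3) with $\varphi(t)=mt^2/(4a)$. Then, for all laws $P_1,\dots,P_n$, all $k\ge0$ and all $\xi>0$, with probability at least $1-e^{-n\xi}$, every $k$-corruption $x$ satisfies*
$$\frac1n\sum_{i=1}^nh^2(P_i,\hat s(x))\le Ca\left[\inf_{f\in S}\Big\{\frac1n\sum_{i=1}^nh^2(P_i,f)+r(f)\Big\}+\frac{k+1}n+\xi\right]. \tag{7}$$

**Remark 1.** With $P_i=f$ and $k=0$, (7) gives back (6) at sample size $n$, with $Ca$ and $r+1/n$ in place of $a$ and $r$. The hypothesis is thus necessary, up to these changes.

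**Remark 2.** Likelihood theory under bracketing conditions typically shows that $\mathbb P_f[h(f,\tilde s)>\varepsilon]\le ce^{-m\varepsilon^2/c}$ for all $\varepsilon\ge\varepsilon_m(f)$; see [WS95, vdG00]. Any such statement implies (6) with $r(f)=\varepsilon_m^2(f)+1/m$ and a constant $a$ depending on $c$. It therefore has a robust counterpart with the same rate, including any dependence of that rate on $f$.

### 3.3. Two illustrations

**Finite models.** Let $S$ be finite and let $\tilde s$ maximize the likelihood. Under $f$, Markov's inequality applied to the square root of the likelihood ratio shows that $g$ is at least as likely as $f$ with probability at most $e^{-mh^2(f,g)}$. Hence (6) holds with $a=1$ and $r=(\log|S|)/m$. From $2n$ i.i.d. observations with any density $s$, Theorem 2 gives
$$\mathbb P_s\Big[h^2(s,\hat s)>C\Big(h^2(s,S)+\frac{\log|S|+1+u}n\Big)\Big]\le e^{-u}\quad\text{for all }u>0. \tag{8}$$
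This is the classical selection bound (see [Bir06]), obtained here without robust tests. We shall use it in the proofs of Theorems 3 and 4.

**Convex supports.** Let $U_K$ be the uniform density on a convex body $K\subset\mathbb R^p$, $p\ge2$. The set of all these densities is neither totally bounded nor of finite Vapnik–Chervonenkis dimension. Let $\widehat K$ be the convex hull of $m$ points drawn from $U_K$. Brunel [Bru20] proved that, for all $K$ and $u>0$,
$$\mathbb P\Big[\frac{\operatorname{vol}(K\setminus\widehat K)}{\operatorname{vol}(K)}>c_1m^{-2/(p+1)}+\frac um\Big]\le c_2e^{-c_3u},$$
where the positive constants $c_1,c_2,c_3$ depend only on $p$. Take $\tilde s=U_{\widehat K}$, or a fixed density if $\widehat K$ has zero volume. Since $h^2(U_K,\tilde s)\le\operatorname{vol}(K\setminus\widehat K)/\operatorname{vol}(K)$, Theorem 2 yields the following.

**Corollary 2.** *On the model of all uniform densities on convex bodies of $\mathbb R^p$, some estimator satisfies (7) with $r=n^{-2/(p+1)}$ and a constant $a$ that depends only on $p$.*

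There is no logarithmic factor, and no restriction on the position, size or shape of the bodies.

### 3.4. Hazard rates and transition intensities

In frameworks 2 and 3, $\mathcal X$ is the space of all conceivable records. Let $V(z,t)\in\{0,1\}$ indicate whether the record $z$ is at risk at time $t$. This means that its observed time is at least $t$ in framework 2, and that it is in state 1 at $t-$ in framework 3. The set $\mathcal S$ consists of the non-negative functions that are locally integrable (framework 2) or integrable (framework 3). The loss of [Sar17] is
$$d_y^2(f,g)=\frac1{2m}\int_0^\infty\big(\sqrt{f(t)}-\sqrt{g(t)}\big)^2\sum_{j=1}^mV(y_j,t)\,dt.$$

Let $S$ be countable and $\bar S\subset S$. Assume that, for $f\in\bar S$, $g\in S$ and $t>0$, the set $\{g>tf\}$ is a union of at most $D(f)\ge1$ intervals. This is Assumption 1 of [Sar17], which covers piecewise polynomial and piecewise monotone models. Put
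$$\vartheta_n(f)=\frac{D(f)}n\max\Big\{\log\frac n{D(f)},1\Big\}^2,\qquad w(\xi)=\xi\log(e+1/\xi).$$

Let $\tilde s$ be the ρ-estimator on $S$ computed from $m\ge3$ records. We use the following case of [Sar17, Theorem 4]. If $Q$ obeys framework 2 or 3 with intensity $f\in\bar S$, then for a universal constant $c$,
$$Q^{\otimes m}\big[d_y^2(f,\tilde s(y))>c(\vartheta_m(f)+w(\xi))\big]\le e^{-m\xi}\quad\text{for all }\xi>0. \tag{9}$$

**Corollary 3.** *Let $S$, $\bar S$ and $\tilde s$ be as above, with $n\ge6$ and $m=\lfloor n/2\rfloor$. Take $\varphi(t)=\frac m4w^{-1}(t^2/(2c))$. Let the records be independent with arbitrary laws, and set $Y(t)=\sum_{i=1}^nV(X_i,t)$.*

*Let $Q$ obey framework 2 or 3 with intensity $f\in\bar S$, let $k$ and $u$ satisfy (4), and put $\eta=(H^2(Q)+k+u+1)/n$. With probability at least $1-2e^{-u}$, every $k$-corruption $x$ satisfies*
$$\frac1{2n}\int_0^\infty\big(\sqrt f-\sqrt{\hat s(x)}\big)^2(t)\,\Big(Y(t)-Cn\big(\vartheta_n(f)+\eta\big)\Big)_+dt\le C\big[\vartheta_n(f)+w(\eta)\big].$$

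The complexity term of [Sar17] is thus preserved at the times when enough individuals are at risk. The actual laws need not satisfy independent censoring or the Markov property. Such departures enter only through $H^2(Q)$. The logarithm in $w(\eta)$ is inherited from (9).

## 4. A converse in density estimation

### 4.1. Three equivalent problems

Let $S$ be any non-empty set of densities. For integers $n,k\ge1$, we define three squared radii. Each is the infimum of the numbers $r$ for which some estimator $\hat s$ on $\mathcal X^n$ has the stated property for all $f\in S$.

- **Confidence, $\mathsf C(n,k)$.** For $n$ i.i.d. observations from $f$, we have $h^2(f,\hat s)\le r$ with probability at least $1-e^{-k}$.
- **Deletion, $\mathsf D(n,k)$.** For $n+k$ i.i.d. observations from $f$, with probability at least $1/2$, every subsequence $y$ of length $n$ satisfies $h^2(f,\hat s(y))\le r$.
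- **Robustness, $\mathsf R(n,k)$.** The estimator is permutation invariant. Whenever the observations are independent and $H^2(f)\le k$, with probability at least $1-e^{-k}$, every $k$-corruption $x$ satisfies $h^2(f,\hat s(x))\le r$.

**Theorem 3.** *There is a universal integer $C$ such that, for every model $S$, all $1\le k\le n$, and any $\mathsf A,\mathsf B\in\{\mathsf C,\mathsf D,\mathsf R\}$,*
$$\mathsf A(Cn,k)\le C\Big(\mathsf B(n,k)+\frac kn\Big).$$

In the deletion problem, every observation is genuine, the model is exact, and failure is allowed half of the time. The theorem says that it is nonetheless as hard as the fully robust problem.

### 4.2. Perturbations that do not depend on the sample

For $1\le k\le n/2$, define $\mathsf R^\circ(n,k)$ as the infimum of the numbers $r$ for which some estimator satisfies
$$\mathbb P_s[h^2(f,\hat s)\le r]\ge1/2$$
for all $f\in S$ and all densities $s$ with $h^2(s,f)\le k/n$. Here the $n$ observations are i.i.d. from $s$. Define $\mathsf D^\circ(n,k)$ in the same way, but only for the densities $s\le f/(1-k/n)$. These are obtained from $f$ by removing a mass $k/n$ and renormalizing.

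**Theorem 4.** *There is a universal integer $C$ such that, for every model $S$ and all $1\le k\le n/2$,*
$$\mathsf D^\circ(n,k)\le\mathsf R^\circ(n,k)\qquad\text{and}\qquad\mathsf R^\circ(Cn,k)\le C\Big(\mathsf D^\circ(n,k)+\frac kn\Big).$$

Removal of mass is therefore the only part of a Hellinger perturbation that can prevent estimation. The next result shows that this second group of problems can be much easier than the first.

**Proposition 5.** *Let $n\ge25$ and $L=\lfloor n^2/25\rfloor$. There is a finite model such that $\mathsf D^\circ(n,k)=0$ for all $1\le k\le n/4$, while $\mathsf C(N,k)\ge1/8$ whenever $N\le L$ and $k\ge1+N^2/L$.*

Take $N=Cn$, a large enough constant $k$, and $n$ large. On this model, Theorem 4 gives a robust estimator with squared error of order $1/n$, whereas (1) can hold only with a remainder whose supremum is of constant order.

## 5. Proofs

### 5.1. Proof of Theorem 1

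**Claim 1.** *If $I'\subset I$ and $|I'|\ge4n/5$, then $|\mathcal J(I)|\le e^{|I\setminus I'|}|\mathcal J(I')|$.*

*Proof.* Removing one element from a set of size $b\ge4n/5$ divides the number of $m$-tuples by $b/(b-m)$. Since $m\le n/2$, this ratio is at most $8/3<e$. □

Write $h_i=h(P_i,Q)$ and $H^2=H^2(Q)$. Let $p_i$ and $q$ be densities of $P_i$ and $Q$ with respect to a common dominating measure, and let $E_i=\{p_i>4q\}$.

**Claim 2.** *We have $P_i(E_i)\le8h_i^2$ and $\int_{E_i^c}(p_i/q)^2\,dQ\le1+18h_i^2$.*

*Proof.* On $E_i$ we have $p_i\le4(\sqrt{p_i}-\sqrt q)^2$, which gives the first bound. On $E_i^c\cap\{q>0\}$,
$$\frac{p_i^2}q=2p_i-q+\frac{(p_i-q)^2}q\le2p_i-q+9(\sqrt{p_i}-\sqrt q)^2.$$
Integrating gives at most $1-2P_i(E_i)+Q(E_i)+18h_i^2$. It remains to note that $Q(E_i)\le P_i(E_i)$. □

We now define the event, using the uncorrupted sample only. Put
$$N_0=\sum_{i=1}^n1_{E_i}(X_i),\qquad U=\operatorname*{Av}_{J\in\mathcal J(\{1,\dots,n\})}e^{\ell_f(X_J)}\prod_{j\in J}1_{E_j^c}(X_j).$$
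By independence and Claim 2, $\mathbb Ee^{N_0}\le e^{8(e-1)H^2}\le e^{14H^2}$.

The restriction of $P_j$ to $E_j^c$ has density $(p_j/q)1_{E_j^c}$ with respect to $Q$. The Cauchy–Schwarz inequality under $Q^{\otimes m}$ thus bounds the expectation of each term of $U$ by
$$e^{\Lambda(Q,f)/2}\prod_{j\in J}(1+18h_j^2)^{1/2}\le e^{\Lambda(Q,f)/2+9H^2}.$$
By Markov's inequality, with probability at least $1-2e^{-u}$,
$$N_0\le14H^2+u\qquad\text{and}\qquad\log U\le\tfrac12\Lambda(Q,f)+9H^2+u.$$
The rest of the proof is deterministic on this event.

Let $x$ be a $k$-corruption, and let $I_*=\{i:x_i=X_i\notin E_i\}$. By (4), $|I_*^c|\le k+N_0\le n/10$. Claim 1 gives
$$\gamma(f,I_*)\le2|I_*^c|+\log U\le\tfrac12\Lambda(Q,f)+37H^2+2k+3u=\frac{B-1}2.$$
Let $\hat I$ attain the minimum in the definition of $\gamma(\hat s)$. By (3),
$$\gamma(f,I_*)+\gamma(\hat s,\hat I)\le2\gamma(f,I_*)+1\le B. \tag{10}$$

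Set $I=I_*\cap\hat I$, so that $|I^c|\le|I_*^c|+|\hat I^c|\le n/5$. Since $\varphi\ge0$, (10) also gives $|I^c|\le B$. Jensen's inequality and Claim 1 yield
$$\operatorname*{Av}_{J\in\mathcal J(I)}\ell_f(x_J)\le\log\operatorname*{Av}_{J\in\mathcal J(I)}e^{\ell_f(x_J)}\le\gamma(f,I_*)-|I_*^c|+|\hat I^c|.$$
In the same way,
$$\operatorname*{Av}_{J\in\mathcal J(I)}\ell_{\hat s}(x_J)\le\gamma(\hat s,\hat I)-|\hat I^c|+|I_*^c|.$$
For each $y$, one of $d_y(f,\tilde s(y))$ and $d_y(\hat s,\tilde s(y))$ is at least $\frac12d_y(f,\hat s)$. Hence $\varphi(\frac12d_y(f,\hat s))\le\ell_f(y)+\ell_{\hat s}(y)$. Adding the last two displays and using (10) proves (5). □

### 5.2. Proof of Corollary 1

We have $\Lambda(Q,f)\le\log(1+e^{200k}e^{-200k})=\log2$. Take $u=k+1$, so that $2e^{-u}\le e^{-k}$. Condition (4) holds because $16k+1\le n/10$. Moreover, $B\le84k+7+\log2<100k$. Therefore $\varphi(\frac12d(f,\hat s))<100k$, which forces $d(f,\hat s)<2\delta'$. □

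### 5.3. Proof of Theorem 2

We use the following fact, obtained by integrating the tail:
$$\mathbb P[W>t]\le e^{-t}\text{ for all }t>0\quad\Longrightarrow\quad\mathbb Ee^{W/2}\le2. \tag{11}$$
Choose $f\in S$ within $1/n$ of the infimum in (7). Applying (11) to $W=m\big(h^2(f,\tilde s)/a-r(f)\big)$ gives $\Lambda(f,f)\le mr(f)/2+\log2$.

Take $Q=f$ and $u=n\xi+\log2$. If (4) holds, Theorem 1 gives $mh^2(f,\hat s)/(16a)\le B$ with probability at least $1-e^{-n\xi}$. As $m\ge n/3$,
$$h^2(f,\hat s)\le Ca\Big[r(f)+\frac{H^2(f)+k+1}n+\xi\Big].$$
If (4) fails, the bracket exceeds $1/140$, and the same bound holds because $h\le1$. We conclude with $h^2(P_i,\hat s)\le2h^2(P_i,f)+2h^2(f,\hat s)$. □

### 5.4. Proof of Corollary 3

With $w(0)=0$, the function $w$ is an increasing concave bijection of $[0,\infty)$, and $w(\xi)\ge\xi$. It is therefore subadditive, and its inverse is convex.

Write $\vartheta=\vartheta_m(f)$, so that $\vartheta\le3\vartheta_n(f)$. By (9), with $Q^{\otimes m}$-probability at least $1-e^{-m\xi}$,
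$$w^{-1}\big(d_y^2(f,\tilde s(y))/(2c)\big)\le w^{-1}(\vartheta)+\xi.$$
Hence (11) gives $\Lambda(Q,f)\le\frac m2w^{-1}(\vartheta)+\log2$. It follows that
$$4B/m\le2w^{-1}(\vartheta)+C\eta\qquad\text{and}\qquad B\le Cn(\vartheta_n(f)+\eta).$$

Let $I$ be the set given by Theorem 1. Jensen's inequality applied to (5) yields
$$\operatorname*{Av}_{J\in\mathcal J(I)}d^2_{X_J}(f,\hat s)\le8c\,w(4B/m)\le C\big[\vartheta_n(f)+w(\eta)\big].$$
The left-hand side equals
$$\frac1{2|I|}\int_0^\infty(\sqrt f-\sqrt{\hat s})^2(t)\sum_{i\in I}V(X_i,t)\,dt.$$
Finally, $|I|\le n$ and $\sum_{i\in I}V(X_i,t)\ge(Y(t)-B)_+$. □

### 5.5. Two lemmas for the converse

The first lemma shows that a possibly dependent sequence contains most of a genuine sample from $f$. The subsequence that extracts this sample is close, in Kullback–Leibler divergence, to a uniformly random one.

**Lemma 1.** *Let $f$ be a density, and let $Z=(Z_1,\dots,Z_N)$ have a density with respect to $\mu^{\otimes N}$. Let $p_t$ be the conditional density of $Z_t$ given $Z_1,\dots,Z_{t-1}$, and set $\Delta=\sum_t\mathbb Eh^2(p_t,f)$. One can construct $\beta\in\{0,1\}^N$ and $W_1,\dots,W_N\in\mathcal X\cup\{*\}$, where $*$ is an extra symbol, with the following properties.*

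1. *Given the past, the law of $Z_t$ restricted to $\{\beta_t=1\}$ has density $p_t\wedge(f/2)$.*
2. *The $W_t$ are i.i.d. Each equals $*$ with probability $1/2$, and otherwise has density $f$.*
3. *$W_t=Z_t$ when $\beta_t=1$. The number $M$ of indices with $\beta_t=0$ and $W_t\ne*$ satisfies $\mathbb EM\le2\Delta$.*
4. *For every measurable family of sets $G_z\subset\{0,1\}^N$ and every $K>0$,*
$$\mathbb P\big[\beta\in G_Z,\ |G_Z|<2^Ne^{-K}\big]\le\frac{12\Delta+\log2}K.$$

*Proof.* All auxiliary randomizations below are mutually independent and independent of $Z$. Given $Z$, draw $\beta_t$ from the Bernoulli law with parameter
$$\alpha_t=1\wedge\frac{f(Z_t)}{2p_t(Z_t)}.$$
This gives property 1.

Put $\varepsilon_t=\int(f/2-p_t)_+\,d\mu$. The identity
$$(\sqrt f-\sqrt p)^2-(f/2-p)=\big(\sqrt{f/2}-\sqrt{2p}\big)^2$$
shows that
$$\varepsilon_t\le2h^2(p_t,f). \tag{12}$$
Given the past, $\beta_t=0$ with probability $1/2+\varepsilon_t$.

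If $\beta_t=1$, set $W_t=Z_t$. If $\beta_t=0$, draw $W_t$ from the density $(f/2-p_t)_+/\varepsilon_t$ with probability $\varepsilon_t/(1/2+\varepsilon_t)$, and set $W_t=*$ otherwise. Given all past variables, the law of $W_t$ on $\mathcal X$ has density
$$p_t\wedge(f/2)+(f/2-p_t)_+=f/2.$$
This proves property 2. Property 3 follows from (12), since $\mathbb EM=\sum_t\mathbb E\varepsilon_t$.

Let $\kappa_Z$ be the conditional law of $\beta$ given $Z$, and let $\pi$ be the uniform law on $\{0,1\}^N$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence in each coordinate gives $\mathrm{KL}(\kappa_Z\|\pi)\le\sum_t(2\alpha_t-1)^2$. For $v\ge0$ we have $|v\wedge2-1|\le(1+\sqrt2)|\sqrt v-1|$. Taking $v=f/p_t$, we get
$$\mathbb E\,\mathrm{KL}(\kappa_Z\|\pi)\le2(1+\sqrt2)^2\Delta\le12\Delta.$$
For any non-empty set $G$, the data processing inequality gives
$$\kappa_Z(G)\log\frac1{\pi(G)}\le\mathrm{KL}(\kappa_Z\|\pi)+\log2.$$
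Apply this to $G_Z$ on the event $\{0<\pi(G_Z)<e^{-K}\}$ and take expectations. This proves property 4. □

Now fix $1\le k\le n$, $r>0$ and an estimator $\tilde s$ on $\mathcal X^n$. Set $N=16n$. For $z\in\mathcal X^N$ and $b\in\{0,1\}^N$, let $g_b(z)$ be the value of $\tilde s$ on the first $n$ coordinates $z_t$ for which $b_t=1$. If there are fewer than $n$ such coordinates, let $g_b(z)$ be a fixed density. Define
$$G_z(f)=\{b:h^2(f,g_b(z))\le r\},\qquad A_f=\big\{z:|G_z(f)|\ge2^Ne^{-16k}\big\}.$$

**Lemma 2.** *From $z$ alone, one can compute a list $\mathcal L(z)$ of at most $e^{16k}$ densities such that $h^2(f,\mathcal L(z))\le25r$ for every $f$ with $z\in A_f$.*

*Proof.* Call $b$ heavy if the set $\{b':h(g_b,g_{b'})\le2\sqrt r\}$ has at least $2^Ne^{-16k}$ elements. Choose greedily, in lexicographic order, a maximal family of heavy vectors whose densities are more than $4\sqrt r$ apart. Let $\mathcal L(z)$ be the set of these densities. The sets attached to the chosen vectors are disjoint, so $|\mathcal L(z)|\le e^{16k}$.

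If $z\in A_f$, every $b\in G_z(f)$ is heavy. By maximality, $g_b$ is within $4\sqrt r$ of the list. Hence $f$ is within $5\sqrt r$ of it. □

In the next two proofs, $r$ strictly exceeds the relevant infimum. We may therefore round $\tilde s$ to a countable dense set of densities. The lists then take countably many values, and selecting from them by (8) is measurable. An empty list is replaced by a fixed density.

### 5.6. Proof of Theorem 3

Clearly $\mathsf C\le\mathsf R$. Up to a permutation, a subsequence of length $n$ of $X_1,\dots,X_{n+k}$ is a $k$-corruption of $X_1,\dots,X_n$. Hence $\mathsf D\le\mathsf R$ as well. It thus suffices to treat $\mathsf A=\mathsf R$ and $\mathsf B\in\{\mathsf C,\mathsf D\}$. Let $r>\mathsf B(n,k)$, and let $\tilde s$ be a corresponding estimator.

**Claim 3.** *From $16n$ i.i.d. observations with unknown density $f\in S$, one can compute a list $\mathcal L$ of at most $e^{16k}$ densities such that $h^2(f,\mathcal L)\le25r$ with probability at least $1-e^{-k/8}$.*

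*Proof.* If $\mathsf B=\mathsf C$, the list $\{\tilde s\}$ suffices. Let $\mathsf B=\mathsf D$. By Lemma 2, it is enough to show that $f^{\otimes N}(A_f^c)\le e^{-k/8}$.

Suppose not. Let $Z$ have the law $f^{\otimes N}$ conditioned on $A_f^c$. The chain rule and the inequality $2h^2\le\mathrm{KL}$ give
$$2\Delta\le\sum_t\mathbb E\,\mathrm{KL}(p_t\|f)=-\log f^{\otimes N}(A_f^c)<k/8.$$
Apply Lemma 1, and extend $(W_t)$ to an infinite i.i.d. sequence. Its first $n+k$ terms different from $*$ form an i.i.d. sample $W'$ from $f$. Consider three events.

- Every subsequence $y$ of length $n$ of $W'$ satisfies $h^2(f,\tilde s(y))\le r$. This has probability at least $1/2$.
- All of $W'$ appears among $W_1,\dots,W_N$. Since $n+k\le2n$, Hoeffding's inequality shows that this fails with probability at most $e^{-9n/2}<1/16$.
- $M\le k$. By Markov's inequality, this fails with probability at most $1/8$.

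When all three occur, the first $n$ variables $Z_t$ with $\beta_t=1$ form a subsequence of $W'$. Therefore
$$\mathbb P[\beta\in G_Z(f)]\ge5/16.$$
However, $Z\notin A_f$ almost surely. Property 4 with $K=16k$ bounds the same probability by
$$\frac{3k/4+\log2}{16k}<\frac18.$$
This contradiction proves the claim. □

Apply Claim 3 to $1608$ independent blocks and merge the lists. The union has at most $1608\,e^{16k}$ elements. It lies within squared distance $25r$ of $f$, except with probability at most $e^{-201k}$.

Select from this union by (8), using $2n$ fresh observations and $u=201k$. With $m=(16\cdot1608+2)n$ observations in all, we obtain an estimator whose squared error exceeds $C(r+k/n)$ with probability at most $2e^{-201k}\le e^{-200k}$, for every $f\in S$.

We use it as the preliminary estimator in Corollary 1. For every $n'\ge2m$ we have $n'\ge170k$, and we get
$$\mathsf R(n',k)\le4C(r+k/n).$$
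It remains to let $r$ decrease to $\mathsf B(n,k)$. □

### 5.7. Proof of Theorem 4

If $s\le f/(1-k/n)$, then $\int\sqrt{sf}\,d\mu\ge\sqrt{1-k/n}$, so $h^2(s,f)\le k/n$. This proves the first inequality.

Let $r>\mathsf D^\circ(n,k)$, and let $\tilde s$ be a corresponding estimator. Take $C\ge192$, $f\in S$ and a density $s$ with $h^2(s,f)\le k/(Cn)$. Apply Lemma 1 to an i.i.d. sample $Z$ of size $N=16n$ from $s$. Then $12\Delta\le k$.

By (12), the number $\varepsilon=\int(f/2-s)_+\,d\mu$ satisfies $2\varepsilon\le k/n\le1/2$. The pairs $(Z_t,\beta_t)$ are i.i.d., and $\beta_t=1$ with probability $1/2-\varepsilon\ge1/4$. Given $\beta$, the retained variables are i.i.d. with density
$$\frac{s\wedge(f/2)}{1/2-\varepsilon}\le\frac f{1-k/n}.$$
By Hoeffding's inequality, fewer than $n$ variables are retained with probability at most $e^{-9n/8}<1/8$, since $n\ge2$. Therefore $\mathbb P[\beta\in G_Z(f)]\ge3/8$. Property 4 gives
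$$\mathbb P[\beta\in G_Z(f),\ Z\notin A_f]\le\frac{k+\log2}{16k}\le\frac18,$$
so that $\mathbb P[Z\in A_f]\ge1/4$.

Merge the lists of Lemma 2 computed from five independent blocks. With probability at least $1-(3/4)^5>3/4$, the union lies within squared distance $25r$ of $f$. Select from it by (8), using $2n$ fresh observations and $u=\log4$.

The procedure uses $82n\le Cn$ observations. By the triangle inequality, with probability at least $1/2$, the squared distance from its output to $f$ is at most a universal multiple of $r+k/n$. We enlarge $C$ if needed and let $r$ decrease to $\mathsf D^\circ(n,k)$. □

### 5.8. Proof of Proposition 5

Let $\mathcal U=\{1,\dots,L\}\times\{0,1\}$. Call $(j,0)$ and $(j,1)$ partners. A *transversal* is a subset of $\mathcal U$ that contains exactly one point of each pair of partners.

The parameter $\theta$ assigns a bit $\theta_T$ to each transversal $T$. Under $f_\theta$, we draw $U$ uniformly from $\mathcal U$, and we observe $U$ together with all the bits $\theta_T$ such that $U\notin T$. A sample that contains two partners determines $\theta$.

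*The upper bound.* Let $k\le n/4$ and $s\le f_\theta/(1-k/n)$. Under $s$, the probabilities $q_{j,b}=\mathbb P[U=(j,b)]$ are at most $\tau=2/(3L)$. Summing the inequalities $(\tau-q_{j,0})(\tau-q_{j,1})\ge0$ gives
$$\sum_jq_{j,0}q_{j,1}\ge\tau-L\tau^2=\frac2{9L}.$$
Let $N_1$ be the number of pairs of partners among $n$ observations. Then
$$\mathbb EN_1\ge\frac{2n(n-1)}{9L}\ge\frac{16}3.$$
Only pairs that share an index are dependent. Since $L\ge n$,
$$\operatorname{Var}N_1\le(1+2n\tau)\,\mathbb EN_1\le\tfrac73\,\mathbb EN_1.$$
Chebyshev's inequality gives $\mathbb P[N_1=0]\le7/16$. Thus $\theta$ is recovered with probability at least $1/2$, and $\mathsf D^\circ(n,k)=0$.

*The lower bound.* Draw $\theta$ uniformly, and draw $N\le L$ observations from $f_\theta$. They contain no partners with probability at least
$$\big(1-N/(2L)\big)^N\ge e^{-N^2/L}.$$
On this event, choose a transversal $T$ that contains all the observed values of $U$, as a function of these values. Flipping $\theta_T$ leaves the data unchanged. It produces a parameter $\theta'$ with $h^2(f_\theta,f_{\theta'})=1/2$.

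Any estimator is at squared distance at least $1/8$ from one of these two densities. Its squared error is therefore at least $1/8$ with average probability at least $\frac12e^{-N^2/L}$. This exceeds $e^{-k}$ when $k\ge1+N^2/L$. □
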